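\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Bulk Learning Rate of AdaSub: A Memory of Noisy Gradients Can Turn Descent into Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaSub takes a regularized Newton step in the span of its last $m$ stochastic gradients. When the gradient noise occupies a subspace of dimension at least $m$, this span is filled by noise near a stationary point. We ask what the method then does in the remaining directions, called the bulk. For objectives that separate into the two parts, we show that the mean bulk step is a plain gradient step, and we determine its limiting learning rate exactly. For symmetric noise, the rate is an average of inverse Ritz values and is positive. For skewed noise, it can be any real number whenever $m\ge2$ and the Hessian on the noisy subspace is not a multiple of the identity. A negative rate makes the method maximize over variables whose gradients it observes without error. As a result, for every $m\ge2$ there is an analytic problem on which AdaSub converges almost surely to a nondegenerate saddle point, from every starting point and for every Robbins--Monro step size sequence.
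\end{abstract}

\section{Introduction}
During the training of a neural network, gradients tend to concentrate in a small \emph{dominant} subspace of large curvature \cite{gurari}. Song, Ahn, and Yun \cite{song} found that, for stochastic gradient descent (SGD) with small steps, this concentration is caused by sampling noise. They also found that the loss is reduced by the small component of the update in the orthogonal complement, the \emph{bulk}.

These observations raise a question about AdaSub, the optimizer of da Mata and Andersen \cite{adasub}, which searches only in the span of its last $m$ stochastic gradients. If that span lies almost entirely in the dominant subspace, then the projected Hessian says almost nothing about the bulk. The bulk variables nevertheless move, because each stored gradient has a small bulk component. At what rate are they trained?

The existing theory of subspace methods does not give the answer. In randomized subspace Newton \cite{rsn,derezinski} and SketchySGD \cite{sketchy}, the preconditioner is independent of the current gradient noise, so the mean step is a positive semidefinite matrix times the gradient. The analysis in \cite{adasub} factors the expectation in the same way. However, the subspace of AdaSub is built from the very gradient that it preconditions.

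We treat this dependence exactly in a model with additive noise and a separable objective. Our contributions are as follows:
\begin{enumerate}
\item We prove that the mean bulk step is a scalar multiple of the bulk gradient. At a stationary point, the scalar tends to an explicit constant $\Gamma_m$ that does not depend on the bulk curvature (Theorem~\ref{thm-rate}).
\item We evaluate $\Gamma_m$ for all symmetric noise laws in the model and for a family of skewed laws. It is positive in the first case. In the second, it can take any real value for every $m\ge2$, however well conditioned the problem is (Theorem~\ref{thm-sign}).
\item When $m$ equals the dimension of the dominant subspace, we prove that the sign of $\Gamma_m$ decides whether the iterates minimize or maximize over the bulk. The result is global and almost sure. Up to an arbitrarily small tolerance, it also holds for finite sums with noise in all directions (Theorem~\ref{thm-dyn} and \S\ref{s-examples}).
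\end{enumerate}

The last result contrasts with the avoidance theorems for SGD and related methods \cite{pemantle,barakat,qiu}, which exclude convergence to strict saddle points under suitable conditions. Failures of other methods are known. Reddi et al.\ \cite{reddi} used skewed noise to make Adam move uphill, and the idea that a preconditioner correlated with the noise can reverse the drift is theirs. Ziyin et al.\ \cite{ziyin} showed that SGD with a large constant step can converge to a local maximum, and Li and Hu \cite{lihu} obtained a trap for the subgradient method at a nonsmooth point. In our setting, the objective is smooth, the steps may vanish, and the coordinates that move uphill carry \emph{no noise at all}. The reversal is transmitted to them by the memory, and it cannot occur when $m=1$.

\section{Subspace Steps with Noisy Gradients}
Let $H$ be a symmetric matrix of order $n$, let $G$ be a matrix with $n$ rows and last column $g$, and let the columns of $V$ be an orthonormal basis of $\Range(G)$. Given a threshold $\rho>0$, define
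\begin{align*}
d(G,H)&=V(V^THV+\alpha I)^{-1}V^Tg,\\
\alpha&=\max(0,\rho-\lambda_{\min}(V^THV)),
\end{align*}
with $d(0,H)=0$. The AdaSub iteration \cite{adasub} is
\begin{equation}\label{e-iter}
w_{k+1}=w_k-\eta_kd_k,\qquad d_k=d(G_k,H_k),
\end{equation}
where $G_k=[\,g_{k-m+1}\ \cdots\ g_k\,]$ and columns with a negative index are omitted. This is also Algorithm~1 of \cite{adasub} with a single block.

All norms are Euclidean or spectral. If $\|H\|\le L$, then the eigenvalues of $V^THV+\alpha I$ lie between $\rho$ and $\Lambda=2L+\rho$. Hence
\begin{equation}\label{e-basic}
\|d(G,H)\|\le\|g\|/\rho,\qquad g^Td(G,H)\ge\|g\|^2/\Lambda.
\end{equation}
Moreover, $d$ is continuous wherever $G$ has full column rank.

\subsection{Dominant and Bulk Variables}
We write $w=(x,y)\in\reals^s\times\reals^{n-s}$ with $2\le s<n$, and we consider
\begin{equation}\label{e-model}
f(x,y)=\tfrac12x^TDx+\varphi(y).
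\end{equation}
The method receives $H_k=\nabla^2f(w_k)$ and $g_k=\nabla f(w_k)+\zeta_k$, where the $\zeta_k$ are independent and identically distributed (i.i.d.). These are the derivatives of the sampled loss $f(w)+\zeta_k^Tw$. In the basic model, $\zeta_k=(\xi_k,0)$, so only the dominant variables $x$ are noisy. Theorem~\ref{thm-dyn} also allows perturbations of this law.

\subsection{The Mean Step}
For small step sizes, the stored gradients are sampled at nearly the same point. Let $a=Dx$, $b=\nabla\varphi(y)$, and $N=\nabla^2\varphi(y)$ at that point, and set
\begin{equation}\label{e-frozen}
G=\begin{bmatrix}a+\xi_1&\cdots&a+\xi_m\\ b&\cdots&b\end{bmatrix},\quad H=\diag(D,N),
\end{equation}
where the $\xi_j$ are independent copies of the noise $\xi$. The \emph{mean step} is
\[
h(a,b,N)=(h_x,h_y)=\Expect[\,d(G,H)\,].
\]
At $b=0$, it has the form $(h^0(a),0)$. If $m=s$ and $\xi$ has mean zero and a density, then the step at $b=0$ is a full Newton step in $x$, and $h^0(a)=D^{-1}a$.

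\section{Analysis}
We work under two assumptions.
\begin{assumption}\label{a-f}
The matrix $D$ is symmetric with $\rho I\preceq D\preceq LI$. The Hessian of $\varphi$ is Lipschitz continuous and satisfies $\|\nabla^2\varphi\|\le L$.
\end{assumption}
\begin{assumption}\label{a-noise}
The memory satisfies $1\le m\le s$. The noise $\xi$ has mean zero and a density $p$ in the Schwartz class on $\reals^s$.
\end{assumption}
For example, $p$ may be any finite mixture of nondegenerate Gaussians with overall mean zero. Let $\Xi=[\,\xi_1\ \cdots\ \xi_m\,]$, let $\ones\in\reals^m$ be the vector of ones, and define the principal value
\[
\Expect^*[\,F\,]=\lim_{\tau\downarrow0}\Expect[\,F;\ \det(\Xi^T\Xi)>\tau\,].
\]
It equals $\Expect[F]$ when $F$ is integrable. We call
\begin{equation}\label{e-gamma}
\Gamma_m=\Expect^*[\,\ones^T(\Xi^TD\,\Xi)^{-1}\Xi^T\xi_m\,]
\end{equation}
the \emph{bulk learning rate}. The first theorem justifies the name.

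\begin{theorem}\label{thm-rate}
Under Assumptions~\ref{a-f}--\ref{a-noise}, the limit \eqref{e-gamma} exists. For $b\ne0$, there is a scalar $\gamma(a,b,N)$ such that
\[
h_y=\gamma(a,b,N)\,b,\qquad \lim_{(a,b)\to0}\gamma(a,b,N)=\Gamma_m,
\]
uniformly in $\|N\|\le L$. For every $R$, there is a constant $C_R$ such that
\begin{equation}\label{e-bounds}
|\gamma|\le C_R,\qquad \|h_x-h^0(a)\|\le C_R\|b\|
\end{equation}
whenever $\|a\|\le R$, $0<\|b\|\le1$, and $\|N\|\le L$. If $m=s$, then
\begin{equation}\label{e-M}
\Gamma_s=\tr(D^{-1}M),\qquad M=\Expect^*[\,\xi_m\ones^T\Xi^{-1}\,].
\end{equation}
\end{theorem}
\begin{proof}
Let $z_j=a+\xi_j$ and $Z=[\,z_1\ \cdots\ z_m\,]$. Almost surely, $\cS=\Range(Z)$ has dimension $m$. Let $tu$, with $t>0$ and $\|u\|=1$, be the point of the affine hull of the $z_j$ that is nearest to the origin. Then $z_j=tu+v_j$ with $v_j\perp u$, and the differences of the $z_j$ span $\cS\cap u^\perp$. Put
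\[
q=(t^2+\|b\|^2)^{1/2},\qquad\theta=t/q,\qquad\beta=\|b\|^2/q^2,
\]
so that $1-\theta\le1-\theta^2=\beta$. The linear map $J$ defined by $Ju=(tu,b)/q$, and by $Jv=(v,0)$ for $v\in\cS\cap u^\perp$, is an isometry from $\cS$ onto $\Range(G)$. The last column of $G$ is $J(v_m+qu)$.

Let $D_\cS$ be the compression of $D$ to $\cS$, and let $E=I-(1-\theta)uu^T$. The projected Hessian is
\[
K=J^THJ=ED_\cS E+q^{-2}(b^TNb)\,uu^T,
\]
and hence $\|K-D_\cS\|\le3L\beta$. Since $D_\cS\succeq\rho I$, we also have $\alpha\le3L\beta$. Thus $Q=(K+\alpha I)^{-1}$ satisfies
\begin{equation}\label{e-Q}
\|Q\|\le1/\rho,\qquad\|Q-D_\cS^{-1}\|\le6L\beta/\rho^2.
\end{equation}
The step $d=JQ(v_m+qu)$ has the components
\[
d_x=EQ(v_m+qu),\qquad d_y=F\,b,
\]
where
\begin{equation}\label{e-F}
F=u^TQu+u^TQv_m/q.
\end{equation}
We take $\gamma=\Expect[F]$. Since $u^TZ=t\ones^T$, it follows from \eqref{e-Q} that, for fixed $Z$ and uniformly in $N$,
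\begin{equation}\label{e-Flim}
\lim_{b\to0}F=u^TD_\cS^{-1}z_m/t=\ones^T(Z^TDZ)^{-1}Z^Tz_m.
\end{equation}
Using \eqref{e-Q} and $q-t\le\beta q$, we also obtain
\begin{equation}\label{e-dx}
\|d_x-D_\cS^{-1}z_m\|\le C\beta\,(\|v_m\|+q),
\end{equation}
where $C$ depends only on $L$ and $\rho$. Note that $\Expect[D_\cS^{-1}z_m]=h^0(a)$. It remains to control the singularity at $t=0$.

\emph{Case $m<s$.} Both $|F|$ and the right-hand side of \eqref{e-dx} divided by $\|b\|$ are at most a constant times $1+\|z_m\|/t$. The vector $u/t$ is the sum of the basis of $\cS$ dual to $z_1,\dots,z_m$. Therefore,
\[
1/t\le\sum_{j=1}^m\operatorname{dist}\big(z_j,\operatorname{span}\{z_i:i\ne j\}\big)^{-1}.
\]
Each of these spans has codimension at least two in $\reals^s$, so the inverse distance to it is locally integrable. For $\|a\|\le R$ and every $k$, the density of $Z$ is at most a constant times $\prod_j(1+\|z_j\|)^{-k}$. For large $k$, the function $1+\|z_m\|/t$ is integrable against this bound, as we see by integrating the $j$th term over $z_j$ first. This proves \eqref{e-bounds}, and dominated convergence with \eqref{e-Flim} gives $\gamma\to\Gamma_m$.

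\emph{Case $m=s$.} Now $1/t$ need not be integrable, and we use a cancellation. The affine Blaschke--Petkantschin formula \cite[Thm.~7.2.7]{sw} states that
\[
dZ=c_m\vol(v)\,dv\,dt\,du.
\]
Here $u$ ranges over the unit sphere, $t>0$, $v=(v_1,\dots,v_m)\in(u^\perp)^m$, $c_m$ is a constant, and $\vol(v)$ is the $(m-1)$-volume of the simplex with vertices $v_j$. The density of $(u,t,v)$ is therefore
\[
\pi_a(t)=c_m\vol(v)\prod_jp(tu+v_j-a),
\]
where we suppress $u$ and $v$ in the notation. This expression is defined for all real $t$. For $\|a\|\le R$ and every $k$, both $\pi_a$ and its $t$-derivative are $O((1+|t|+\|v\|)^{-k})$. By the mean value theorem for $t\le1$, and directly for $t>1$, the same bound holds for $|\pi_a(t)-\pi_a(-t)|/t$.

The substitution $u\mapsto-u$ leaves $Q$ and $q$ unchanged and turns $\pi_a(t)$ into $\pi_a(-t)$. Applying it to the second term of \eqref{e-F}, we get
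\[
\gamma=\int\Big(u^TQu\,\pi_a(t)+u^TQv_m\,\frac{\pi_a(t)-\pi_a(-t)}{2q}\Big).
\]
Since $q\ge t$, the integrand has an integrable majorant that does not depend on $(a,b,N)$. Hence $\gamma$ is bounded, and it tends to $\tr(D^{-1}M')$ as $(a,b)\to0$, where
\[
M'=\int\Big(uu^T\pi_0(t)+v_mu^T\,\frac{\pi_0(t)-\pi_0(-t)}{2t}\Big).
\]
We have $z_m\ones^TZ^{-1}=uu^T+v_mu^T/t$. The quantity $|\det Z|=(m-1)!\,t\vol(v)$ is invariant under $u\mapsto-u$, so the same substitution applies to the truncated expectation in \eqref{e-M}. It follows that $M$ exists and equals $M'$, and that \eqref{e-gamma} equals $\tr(D^{-1}M)$. Finally, we integrate \eqref{e-dx} over $u$ and $v$ and find that
\[
\|h_x-h^0(a)\|\le C'\int_0^\infty\frac{\|b\|^2}{t^2+\|b\|^2}\,dt\le2C'\|b\|,
\]
where $C'$ depends on $R$.
\end{proof}

Thus, near a stationary point, the mean bulk update is a gradient step of size approximately $\eta_k\Gamma_m$. We now evaluate $\Gamma_m$. Let
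\[
P=\Xi(\Xi^TD\,\Xi)^{-1}\Xi^T.
\]
Its nonzero eigenvalues are the inverses of the Ritz values of $D$ on $\Range(\Xi)$.

We will also consider noise that is skewed along one direction:
\begin{equation}\label{e-skew}
\xi=Xe+Y,\qquad\|\omega\|=1,\qquad\omega^Te=1.
\end{equation}
Here $e,\omega\in\reals^s$ are fixed, $X$ is a scalar with mean zero and a Schwartz density, and $Y$ is an independent, centered, nondegenerate Gaussian on $\omega^\perp$. This noise satisfies Assumption~\ref{a-noise}. For $m\ge2$ and independent copies $X_j$ of $X$, let
\[
\sigma_m=m\Expect\Big[\frac{X_1X_2}{X_1^2+\dots+X_m^2}\Big].
\]

\begin{theorem}\label{thm-sign}
Under Assumptions~\ref{a-f}--\ref{a-noise}, the following hold.
\begin{enumerate}
\item[(a)] If $m=1$, or if $\xi$ and $-\xi$ have the same law, then
\[
\Gamma_m=\tfrac1m\Expect[\tr P]\in[\,1/\lambda_{\max}(D),\,1/\lambda_{\min}(D)\,].
\]
If the law of $\xi$ is invariant under orthogonal maps, then $\Gamma_1\le\dots\le\Gamma_s=\tr(D^{-1})/s$.
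\item[(b)] For the noise \eqref{e-skew}, we have $\sigma_m\ge0$, with equality if and only if $X$ is symmetric. If $m=s$, then
\begin{equation}\label{e-closed}
\Gamma_m=(1-\sigma_m)\frac{\tr D^{-1}}m+\sigma_m\,\omega^TD^{-1}e.
\end{equation}
\item[(c)] Let $2\le m\le s$, let $X$ be asymmetric, and suppose that $D$ is not a multiple of $I$. Then every real number equals $\Gamma_m$ for some choice of $e$, $\omega$, and $Y$ in \eqref{e-skew}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B=(\Xi^TD\,\Xi)^{-1}\Xi^T\Xi$. Then $\tr B=\tr P$, and the integrand in \eqref{e-gamma} is the sum of the last column of $B$. For an orthogonal matrix $O$ of order $m$, the map $\Xi\mapsto\Xi O$ sends $B$ to $O^TBO$ and preserves the event $\det(\Xi^T\Xi)>\tau$, on which $B$ is integrable. Averaging over permutation matrices gives
\begin{equation}\label{e-sym}
\Gamma_m=\tfrac1m\Expect^*[\,\ones^TB\ones\,].
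\end{equation}

(a) For symmetric noise, averaging over diagonal sign matrices removes the off-diagonal entries of $B$. For $m=1$, there are none. This proves the formula.

Now let the law be orthogonally invariant and $m\ge2$. Let $P'$ be defined like $P$ from the first $m-1$ columns, and let $u\in\Range(\Xi)$ be a unit vector orthogonal to those columns. Then $P'=P-Puu^TP/(u^TPu)$, so $\tr P'\le\tr P-u^TPu$. Given $\Range(\Xi)$, the line through $u$ is uniformly distributed in that space. Hence $\Expect[\tr P']\le(1-1/m)\Expect[\tr P]$, which means that $\Gamma_{m-1}\le\Gamma_m$.

(b) Let $\bX=(X_1,\dots,X_m)^T$. As is customary for self-normalized sums \cite{logan}, we use a Laplace transform. The identity $\|\bX\|^{-2}=\int_0^\infty\exp(-t\|\bX\|^2)\,dt$ gives
\[
\frac{\sigma_m}m=\int_0^\infty\!\Expect[X\exp(-tX^2)]^2\,\Expect[\exp(-tX^2)]^{m-2}\,dt.
\]
This vanishes exactly when $\Expect[X\exp(-tX^2)]=0$ for all $t>0$. By uniqueness of the Laplace transform, that holds exactly when the density of $X$ is even.

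Write $\Xi=e\bX^T+\bY$, where the columns of $\bY$ are independent copies of $Y$, and let $\hat\bX=\bX/\|\bX\|$. Given $\bX$, the law of $\Xi$ is invariant under $\Xi\mapsto\Xi O$ for every orthogonal $O$ that fixes $\bX$. The average of $O\ones\ones^TO^T$ over this group is
\[
(1-S)I+mS\,\hat\bX\hat\bX^T,\qquad S=\frac{(\ones^T\hat\bX)^2-1}{m-1}.
\]
Here $|S|\le1$ and $\Expect[S]=\sigma_m$. Since $\bX^T=\omega^T\Xi$, we have $\bX^TB\bX=\omega^TP\,\Xi\bX$. Thus, for all $2\le m\le s$, \eqref{e-sym} becomes
\begin{equation}\label{e-general}
\Gamma_m=\Expect\Big[\frac{1-S}m\tr P+S\,\omega^TP\Big(e+\frac{\bY\bX}{\|\bX\|^2}\Big)\Big].
\end{equation}
We have removed the truncation because $\|P\|\le1/\rho$ and $\Expect[\|\bX\|^{-1}]<\infty$ for $m\ge2$. If $m=s$, then $P=D^{-1}$, the term with $\bY$ has mean zero, and \eqref{e-closed} follows.

(c) Let $\cT$ be spanned by $m$ orthonormal eigenvectors of $D$ whose eigenvalues are not all equal, and let $\Pi$ be the orthogonal projector onto $\cT$. Take a unit vector $\omega\in\cT$ that is not an eigenvector, take $e\in\cT$ with $\omega^Te=1$, and give $Y$ the covariance $\Pi-\omega\omega^T+\nu^2(I-\Pi)$ with $\nu>0$. Under the natural coupling, $P\to D^{-1}\Pi$ almost surely as $\nu\to0$. By dominated convergence, \eqref{e-general} tends to
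\[
(1-\sigma_m)\tr(D^{-1}\Pi)/m+\sigma_m\,\omega^TD^{-1}e.
\]
This is a nonconstant affine function on $\{e\in\cT:\omega^Te=1\}$, because $\sigma_m>0$ and $D^{-1}\omega\in\cT$ is not parallel to $\omega$. Hence any target value lies between the values of \eqref{e-general} at two such vectors $e$, once $\nu$ is small enough. For fixed $\nu$, \eqref{e-general} is continuous in $e$, so the target is attained.
\end{proof}

The conditions in (c) cannot be weakened. If $m=1$ or $X$ is symmetric, then $\Gamma_m>0$ by (a), and if $D=\lambda I$, then \eqref{e-gamma} gives $\Gamma_m=1/\lambda$. For $m=s$, we can also characterize the harmless noise laws. Since $\tr M=1$, it follows from \eqref{e-M} that $\Gamma_s>0$ for all $D\succeq\rho I$ if and only if $M+M^T\succeq0$.

To pass from the mean step to the iterates, we need the dominant variables to be trained correctly. The next assumption ensures this.
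\begin{assumption}\label{a-dom}
Either $m=s$ and $\Gamma_m\ne0$, or $\xi$ is an isotropic Gaussian.
\end{assumption}
In the second case, $\Gamma_m>0$ by Theorem~\ref{thm-sign}(a). The following lemma shows that the mean step is a descent direction for a version of $f$ in which the bulk term carries the sign of $\Gamma_m$.

\begin{lemma}\label{l-drift}
Under Assumptions~\ref{a-f}--\ref{a-dom}, there are $\lambda\ge1$ and $\varepsilon\in(0,1/\lambda]$, which depend on $\varphi$ only through $L$, with the following property. For every $\delta>0$, there are $c,\tau>0$ such that the vector $r=(a,\,\lambda\sgn(\Gamma_m)\,b)$ satisfies
\[
\Expect[\,r^Td(G',H')\,]\ge c\,(1+\|a\|^2)
\]
whenever $\|b\|\le\varepsilon$, $\|a\|+\|b\|\ge\delta$, $\|N\|\le L$, and $(G',H')$ is a random perturbation of \eqref{e-frozen} with $H'$ symmetric, $\|H'\|\le L$, and
\begin{equation}\label{e-close}
\Expect[\,\|G'-G\|^2+\|H'-H\|^2\,]\le\tau(1+\|a\|^2).
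\end{equation}
\end{lemma}
\begin{proof}
\emph{Large $a$.} Let $g'$ be the last column of $G'$, and let $\Delta=g'-r$. By \eqref{e-basic} and $\|g'\|^2\ge\|a\|^2/2-\|\Delta\|^2$,
\begin{align*}
r^Td(G',H')&\ge\|g'\|^2/\Lambda-\|\Delta\|\|g'\|/\rho\\
&\ge\|a\|^2/(4\Lambda)-\Lambda\|\Delta\|^2/\rho^2.
\end{align*}
Since $\|b\|\le\lambda\|b\|\le1$, we have
\[
\Expect[\|\Delta\|^2]\le2\tau(1+\|a\|^2)+2\Expect[\|\xi\|^2]+8.
\]
Take $\tau\le\rho^2/(32\Lambda^2)$. Then there is an $R\ge1$, independent of $\lambda$, $\varepsilon$, and $\delta$, such that the claim holds with $c=1/(8\Lambda)$ for $\|a\|\ge R$.

\emph{Dominant part.} We next show that $a^Th^0(a)\ge\mu\|a\|^2$ for $\|a\|\le R$ and some $\mu>0$. If $m=s$, we may take $\mu=1/L$. If $\xi\sim\mathcal N(0,\nu^2I)$, let $\bar\xi$ be the mean of the columns of $\Xi$. Exchangeability and a change of measure give
\[
h^0(a)=\exp\Big(\!-\frac{m\|a\|^2}{2\nu^2}\Big)\Expect\big[P\bar\xi\exp(m\,a^T\bar\xi/\nu^2)\big].
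\]
Given $\Range(\Xi)$ and $\|\bar\xi\|$, the direction of $\bar\xi$ is uniform in $\Range(\Xi)$. The conditional mean of $\bar\xi\exp(m\,a^T\bar\xi/\nu^2)$ is therefore a multiple of the projection $\tilde a$ of $a$ onto that space. The inequality $t\sinh t\ge t^2$ shows that the multiplier is at least $\|\bar\xi\|^2/\nu^2$. Since
\[
\|\bar\xi\|^2\,a^TP\tilde a\ge\|\bar\xi\|^2\|\tilde a\|^2/L\ge(a^T\bar\xi)^2/L,
\]
we may take $\mu=\exp(-mR^2/(2\nu^2))/(mL)$.

\emph{Choice of $\lambda$ and $\varepsilon$.} For $\|a\|\le R$ and $\|b\|\le1$, the bounds \eqref{e-bounds} give
\[
r^Th\ge\tfrac\mu2\|a\|^2+\big(\lambda\sgn(\Gamma_m)\gamma-C_1\big)\|b\|^2,
\]
where $C_1=C_R^2/(2\mu)$. By Theorem~\ref{thm-rate}, there is an $a_0\in(0,1]$ such that $\sgn(\Gamma_m)\gamma\ge|\Gamma_m|/2$ when $\|a\|,\|b\|\le a_0$. Choose $\lambda\ge1$ with $\lambda|\Gamma_m|/2\ge C_1+1$. Then choose $\varepsilon\le\min(a_0,1/\lambda)$ with $(\lambda C_R+C_1+1)\varepsilon^2\le\mu a_0^2/4$. Considering $\|a\|\le a_0$ and $\|a\|>a_0$ separately, we obtain
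\[
r^Th\ge\tfrac\mu4\|a\|^2+\|b\|^2\qquad(\|a\|\le R,\ \|b\|\le\varepsilon).
\]
When $\|a\|+\|b\|\ge\delta$, the right-hand side is at least some $c_0>0$.

\emph{Perturbation.} We claim that $\Expect[r^Td(G',H')]\ge c_0/2$ for $\|a\|\le R$ if $\tau$ is small enough. Otherwise, there is a sequence of counterexamples along which $\tau\to0$ and $(a,b,N)$ converges. Then $(G',H')$ converges in distribution to the limiting pair \eqref{e-frozen}, whose first member has full column rank almost surely. Hence $d(G',H')$ converges in distribution. By \eqref{e-basic}, its second moments are bounded, so its mean converges to the limiting $h$. This contradicts $r^Th\ge c_0$. The lemma follows with $c=\min\{1/(8\Lambda),\,c_0/(2+2R^2)\}$.
\end{proof}

\begin{theorem}\label{thm-dyn}
Let Assumptions~\ref{a-f}--\ref{a-dom} hold, and let $\varepsilon$ be as in Lemma~\ref{l-drift}. Suppose that $\psi=\sgn(\Gamma_m)\varphi$ is coercive and satisfies
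\[
\psi\ge\psi(0)=0,\quad\|\nabla\psi\|\le\varepsilon,\quad\inf_{\|y\|\ge t}\|\nabla\psi(y)\|>0
\]
for all $t>0$. If $\zeta_k=(\xi_k,0)$ and the positive deterministic step sizes satisfy
\begin{equation}\label{e-rm}
\textstyle\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,
\end{equation}
then the iteration \eqref{e-iter} converges to $0$ almost surely from every $w_0$.

More generally, for every $\delta>0$ there is a $\tau_0>0$ such that the following hold for all i.i.d.\ noise that admits a coupling with $\Expect[\|\zeta_k-(\xi_k,0)\|^2]\le\tau_0$.
\begin{enumerate}
\item[(a)] Under \eqref{e-rm}, $\limsup_k\|w_k\|\le\delta$ almost surely, for every $w_0$.
\item[(b)] There is a constant $C$ such that, for every sufficiently small constant step size $\eta$ and every $w_0$,
\[
\limsup_{T\to\infty}\frac1T\sum_{k<T}\Pr(\|w_k\|>\delta)\le C\eta.
\]
\item[(c)] For every compact set $\mathcal K$, there is a compact set $\mathcal K'$ such that the probability of ever leaving $\mathcal K'$ tends to zero as $\sum_k\eta_k^2\to0$, uniformly in $w_0\in\mathcal K$.
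\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from (a) by letting $\delta\to0$. Define
\[
W(x,y)=\tfrac12x^TDx+\lambda\psi(y).
\]
This function is coercive and positive away from the origin, and its gradient is the vector $r$ of Lemma~\ref{l-drift}. Choose $\ell>0$ such that $W(w)\le2\ell$ implies $\|w\|\le\delta$. On $\{W\ge\ell\}$, the quantity $\|a\|+\|b\|$ has a positive lower bound. Let $c$ and $\tau$ be given by Lemma~\ref{l-drift} for that bound.

Let $\chi$ be a convex $C^2$ function with $\chi=0$ on $[0,\ell]$, $\chi'>0$ on $(\ell,\infty)$, and $\chi'=1$ on $[2\ell,\infty)$. Then $U=\chi\circ W$ has a bounded Hessian, and $\|\nabla U\|\le1+\|a\|$.

We realize the pairs $(\zeta_k,\xi_k)$ as an i.i.d.\ sequence and write $\Expect_k$ for the expectation given the pairs with index below $k$. We assume that $\tau_0\le1$. Below, $C$ denotes constants that do not depend on $k$, $w_0$, or the step sizes. Let $k'=k+m-1$ and
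\begin{gather*}
\bar\eta_k=\eta_k+\dots+\eta_{k'},\qquad A_k=1+\|Dx_k\|^2,\\
T_k=1+\|Dx_k\|+\|\zeta_k\|+\dots+\|\zeta_{k'}\|.
\end{gather*}
By \eqref{e-basic}, all iterates have finite second moments, and $\Expect_k[T_k^2]\le CA_k$. If $\bar\eta_k\le1$, then \eqref{e-basic}, the Lipschitz continuity of $\nabla f$, and induction on $j$ give
\begin{equation}\label{e-move}
\|d_j\|\le CT_k,\qquad\|w_{j+1}-w_k\|\le C\bar\eta_kT_k
\end{equation}
for $k\le j\le k'$.

Compare $(G_{k'},H_{k'})$ with the pair \eqref{e-frozen} formed at $w_k$ from $\xi_k,\dots,\xi_{k'}$. By \eqref{e-move}, their conditional mean squared distance is at most $C(\tau_0+\bar\eta_k^2A_k)$. Thus \eqref{e-close} holds conditionally once $\tau_0$ and $\bar\eta_k$ are small, and Lemma~\ref{l-drift} yields
\[
\Expect_k[\,\nabla U(w_k)^Td_{k'}\,]\ge c\,\chi'(W(w_k))\,A_k.
\]
Moreover, \eqref{e-move} and the bound on $\nabla^2U$ imply that
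\begin{align*}
U(w_{k'+1})\le U(w_{k'})&-\eta_{k'}\nabla U(w_k)^Td_{k'}\\
&+C\eta_{k'}\bar\eta_kT_k^2.
\end{align*}

To absorb the delay between $k$ and $k'$, we use a perturbed Lyapunov function in the sense of \cite{kushner}, namely $\tilde U_k=\Expect_k[U(w_{k'})]\ge0$. The last two inequalities give
\[
\Expect_k[\tilde U_{k+1}]\le\tilde U_k-\eta_{k'}\big(c\,\chi'(W(w_k))-C\bar\eta_k\big)A_k.
\]
If $W(w_k)\ge2\ell$, then $\chi'=1$, and otherwise $A_k\le C$. Hence, for sufficiently small $\bar\eta_k$,
\begin{equation}\label{e-super}
\Expect_k[\tilde U_{k+1}]\le\tilde U_k-\tfrac c2\,\eta_{k'}\chi'(W(w_k))+C\bar\eta_k^2.
\end{equation}
From \eqref{e-move} and $U\ge W-2\ell$, we also get
\begin{equation}\label{e-compare}
|\tilde U_k-U(w_k)|\le C\bar\eta_kA_k\le C\bar\eta_k(1+U(w_k)).
\end{equation}

(a) The Robbins--Siegmund theorem \cite{rs} implies the following. If nonnegative adapted sequences satisfy $\Expect_k[Z_{k+1}]\le Z_k-Y_k+\epsilon_k$ with summable constants $\epsilon_k\ge0$, then $Z_k$ converges to a finite limit and $\sum_kY_k<\infty$, almost surely. We apply this to \eqref{e-super}, which holds for all large $k$. By \eqref{e-compare}, $U(w_k)$ has the same limit as $\tilde U_k$. If this limit were positive, then $\chi'(W(w_k))$ would eventually be bounded away from zero, which is incompatible with $\sum_k\eta_k=\infty$. Hence $\limsup_kW(w_k)\le\ell$.

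(b) We have $\chi'(W(w))=1$ when $\|w\|>\delta$. The claim follows by taking expectations in \eqref{e-super} and summing over $k$.

(c) Increase $\ell$ so that $\mathcal K\subseteq\{W\le\ell\}$. The same $\tau_0$ remains valid, because the set $\{W\ge\ell\}$ only shrinks. Let $\mathcal K'=\{W\le2\ell\}$. If $\sum_k\eta_k^2$ is small, then $\tilde U_k+C\sum_{j\ge k}\bar\eta_j^2$ is a nonnegative supermartingale. By \eqref{e-compare}, its initial value tends to zero with $\sum_k\eta_k^2$, and it is at least $\chi(2\ell)/2$ whenever $w_k\notin\mathcal K'$. The maximal inequality completes the proof.
\end{proof}

\section{Examples}\label{s-examples}
When $\Gamma_m>0$, the limit in Theorem~\ref{thm-dyn} is the minimizer of $f$. We now describe what happens when $\Gamma_m<0$.

\subsection{A Saddle Point That Attracts Every Run}
Fix $m\ge2$, $n>m$, and $\rho>0$, and let $s=m$. Take any $D\succeq\rho I$ that is not a multiple of $I$, and choose noise with $\Gamma_m<0$ by Theorem~\ref{thm-sign}(c). For $m=2$, an explicit choice is
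\[
D^{-1}=\frac1{2\rho}\begin{bmatrix}1&-\vartheta\\-\vartheta&1\end{bmatrix},\qquad\xi=\begin{bmatrix}X\\ \kappa X+Y_0\end{bmatrix},
\]
where $0<\vartheta<1$, $X$ is asymmetric, and $Y_0$ is an independent standard Gaussian. By \eqref{e-closed},
\[
\Gamma_2=(1-\sigma_2\vartheta\kappa)/(2\rho),
\]
which is negative exactly when $\kappa>1/(\sigma_2\vartheta)$. For small $\varepsilon'>0$, the function
\begin{equation}\label{e-example}
f(x,y)=\tfrac12x^TDx+\varepsilon'\big(1-\sqrt{1+\|y\|^2}\big)
\end{equation}
satisfies the hypotheses of Theorem~\ref{thm-dyn}. Its only stationary point is the origin, where the Hessian is $\diag(D,-\varepsilon'I)$. Under \eqref{e-rm}, AdaSub converges to this saddle point almost surely from every $w_0$, even though $f(w_0)$ may lie arbitrarily far below $f(0)$.

On the same problem, SGD multiplies $y_k$ by $1+\eta_k\varepsilon'(1+\|y_k\|^2)^{-1/2}$, so $\|y_k\|\to\infty$ unless $y_0=0$. With memory one, AdaSub steps along $-g_k$, and $\|y_k\|$ never decreases.

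\subsection{Finite Sums, Minibatches, and Coercive Objectives}
Uniform laws on finitely many points are dense in the quadratic Wasserstein distance. After a small perturbation and centering, we obtain vectors $\zeta^{(i)}$ that sum to zero, span $\reals^n$, and have a uniform law as close to that of $(\xi,0)$ as we wish. Then \eqref{e-example} is the average of the losses $f_i(w)=f(w)+w^T\zeta^{(i)}$. Uniform sampling gives unbiased gradients with bounded noise of positive definite covariance. For any prescribed $\delta>0$, Theorem~\ref{thm-dyn}(a) thus yields a finite sum on which $\limsup_k\|w_k\|\le\delta$ almost surely, although every direction of negative curvature is excited by the noise.

The construction works for any fixed batch size, with sampling with replacement. Indeed, an average of independent copies of \eqref{e-skew} has the same form, and its scalar part remains asymmetric if $\Expect[X^3]\ne0$. Averaging also does not increase the Wasserstein distance.

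Finally, we may alter $f$ outside a neighborhood of the set $\mathcal K'$ in Theorem~\ref{thm-dyn}(c) to make it coercive. Runs started in $\mathcal K$ are then unchanged with probability tending to one as $\sum_k\eta_k^2\to0$.

\subsection{Strongly Convex Objectives}
Theorem~\ref{thm-rate} makes no assumption on the sign of the bulk curvature. Let $\varphi(y)=\rho\|y\|^2/2$, and take a nonscalar $D\succeq\rho I$ close to $\rho I$. The condition number of $f$ is then as close to one as we wish. For noise with $\Gamma_m<0$, at every point $(0,y)$ with small $y\ne0$,
\[
\nabla f^Th=\gamma\,\|\nabla f\|^2<0.
\]
The mean update thus points exactly in the direction of steepest ascent. In particular, the mean step cannot in general be factored into a mean preconditioner times the gradient, as is done in the proof of \cite[Thm.~1]{adasub}.

\section{Conclusions and Future Work}
We have determined how AdaSub trains the directions that its noisy subspace does not resolve. Near a stationary point, its mean step in those directions is a gradient step whose rate is set by the noise law and the curvature of the \emph{other} directions. Symmetric noise gives a positive rate, and for orthogonally invariant noise the rate is nondecreasing in the memory. Skewed noise can make the rate negative as soon as one past gradient is stored, and neither the eigenvalue threshold nor a small step size prevents this.

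Our results assume a separable objective, additive noise, and exact Hessians, and we do not claim that the reversal occurs in any particular network. For skewed noise with $m<s$, we have computed the rate but not the limit of the iterates, since the dominant variables may then be biased as well. That case, and the effect of a Hessian that couples the two groups of variables, remain open.

\end{document}
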